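\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\lae}{\mathsf{TLAE}}
\newcommand{\Ach}{\mathit{Ach}}
\newcommand{\Fail}{\mathit{Fail}}
\newcommand{\Wit}{\mathit{Wit}}
\newcommand{\Suc}{\mathit{Succ}}
\newcommand{\val}{\mathit{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathfrak{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HQ}{\mathrm{H10}(\Q)}

\begin{document}

\title{The laws of comparative instrumentality:\\
success ratios, bounded indeterminism,\\ and Hilbert's tenth problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the temporal logic $\lae$ of van Berkel, Lyon and Pascucci, one action is a better instrument than another when its past success ratio is higher. This article asks which rankings of a finite algebra of actions arise in this way. The first part proves a universality theorem for finite rankings in Jeffrey's logic of decision. From any nonconstant integer polynomial we compute a complete ranking that is representable over a subfield of the reals exactly when the polynomial has a zero in that field. The ranking always obeys the polynomial cancellation laws of every degree, so these laws do not suffice for representability. The second part applies the theorem to $\lae$. If the branching of time is unrestricted, every weak order arises. If moments have at most $k$ successors, for any fixed $k\geq1$, recognising the rankings that arise is many-one equivalent to Hilbert's tenth problem over the rationals, whose undecidability was announced in 2026. If the input also says which actions have at least two and at least three witnesses, the problem is undecidable independently of that announcement. In these results the algebra is part of the input and ties are allowed.
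\end{abstract}

\noindent\textit{Keywords}: Action logic $\cdot$ Instrumentality $\cdot$ Logic of decision $\cdot$ Representation theorem $\cdot$ Undecidability $\cdot$ Von Wright

\section{Introduction}\label{sec:intro}

An agent who has tried several means to an end comes to rank them. She acts on this ranking, defends it, and passes it on as advice. Von Wright \cite{Wri63} held that such comparisons are objective, since they combine observable facts with an ordering that is a matter of logic. Van Berkel, Lyon and Pascucci \cite{BLP23} gave the idea a precise form. In their Temporal Logic of Actions and Expectations ($\lae$), actions form a Boolean algebra, time branches towards the future, and instruments are ordered by their success ratios in the agent's past. The ordering is defined on models, and its laws are not determined there.

The following situation shows what such laws would be for:
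\begin{quote}
A colleague hands me her ranking of the ways of opening a parcel: with a knife, with scissors, with a knife or by hand, without scissors, and so on. She says that it merely reports how well each has worked for her. I know nothing of her past. Could she be right?
\end{quote}
She cannot be right if her ranking contains a cycle. One would like to know what else could rule it out. This leads to two questions:
\begin{itemize}
\item[(q1)] \textit{Which rankings of instruments can experience produce?}
\item[(q2)] \textit{Can these rankings be recognised by qualitative laws?}
\end{itemize}

\paragraph{Three Criteria.}
A satisfactory answer would have three features. First (I), it would give laws that are necessary and jointly sufficient. Second (II), the laws would be effective: there may be infinitely many, but one should be able to list them and check each against a given ranking. Third (III), it would bound the amount of experience needed to produce a lawful ranking. For the relation `occurs more often than' on a finite algebra, the cancellation laws of Kraft, Pratt and Seidenberg \cite{KPS59} and Scott \cite{Sco64}, together with linear algebra, meet all three criteria. We determine whether the same can be done for `is a better instrument than'.

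\paragraph{Contributions.}
The answer depends on how much indeterminism is allowed. Throughout, a ranking is a weak order on all non-empty actions of a finite algebra, and the algebra is part of the input.
\begin{enumerate}
\item If the number of successors of a moment is unrestricted, every ranking arises (Theorem~\ref{thm:free}).
\item If that number is at most $k$, for any fixed $k\geq1$, deciding whether a ranking arises is many-one equivalent to $\HQ$, the problem whether an integer polynomial has a rational zero (Theorem~\ref{thm:bounded}). A recent preprint \cite{OAI26} announces that $\HQ$ is undecidable. None of our proofs uses it.
\item If the ranking comes with the witness thresholds of \cite{BLP23} for the values two and three, the problem is undecidable for every fixed $k$ (Theorem~\ref{thm:graded}). For such data no laws meet both I and II, and no computable bound meets III (Corollary~\ref{cor:laws}).
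\end{enumerate}
The main step concerns Jeffrey's logic of decision \cite{Jef65}. We show that a single complete ranking can express any polynomial equation while obeying the polynomial cancellation laws of every degree (Theorem~\ref{thm:univ}). Hence these laws do not characterise the finite rankings representable by Jeffrey's desirabilities, even when real probabilities are allowed.

\paragraph{Outline.}
Section~\ref{sec:background} relates success ratios to the logic of preference and discusses earlier work. Section~\ref{sec:logic} defines rankings in $\lae$ and the cancellation laws. Section~\ref{sec:univ} proves the universality theorem. Section~\ref{sec:real} applies it to instrumentality and returns to criteria I--III. Section~\ref{sec:closing} notes the limits of the results.

\section{Instrumentality and Preference}\label{sec:background}

\subsection{Success Ratios as Desirabilities}

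Suppose that every performance of an action counts either as a success or as a failure. The success ratio of `using a knife or using scissors' is then the average of the two separate ratios, weighted by how often each tool was used. This is how Jeffrey \cite{Jef65} computes the desirability of a disjunction, with frequencies in place of probabilities and success rates in place of utilities. In this simplest case, q1 is the representation problem for Jeffrey's theory on a finite algebra, with rational values.

The account in \cite{BLP23} is more discriminating. A success counts only if the action would have secured the purpose however events had unfolded. A failure counts only if the agent expected the action to work. Both clauses refer to alternatives that were not realised, which is why the branching of time affects the laws of the ordering.

\subsection{The Finite Representation Problem}

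Bolker \cite{Bol67} proved a representation theorem for Jeffrey's theory on complete atomless algebras. The actions of $\lae$ form a finite algebra, to which that theorem does not apply. For finite algebras, Domotor \cite{Dom78} proposed a characterisation by weak ordering and a bilinear analogue of Scott's cancellation condition.\footnote{We report Domotor's proposal from memory. Our negative result is proved for the laws of Definition~\ref{def:cancel} and does not depend on his exact formulation.} Definition~\ref{def:cancel} below contains the bilinear laws and their generalisations to all degrees.

It is known that multiplication makes qualitative comparisons hard. Ibeling, Icard, Mierzewski and Moss\'e \cite{IIMM23} show that comparisons of conditional probabilities can force irrational values, and that reasoning with them is as hard as the existential theory of the reals. Bednarczyk and Michaliszyn \cite{BM21} prove that temporal logic with a past majority operator is undecidable. Our rankings are more austere than these languages. They concern one purpose at one moment and contain no temporal operators.

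\subsection{Arithmetic in Orderings}

The closest mathematical precedents are geometric. Mn\"ev \cite{Mne88} and Shor \cite{Sho91} encode polynomial equations in point configurations by means of von Staudt's constructions. Sturmfels \cite{Stu87} relates the rational realisability of configurations to $\HQ$. Hoffmann and Merckx \cite{HM18} prove universality for allowable sequences, which order the slopes of all \emph{consecutive} sums of a list of plane vectors. We take from this tradition the use of one gadget per equation, with the gadgets placed at widely separated scales.

A Jeffrey ranking orders the slopes of \emph{all} subset sums. It is easy to express an equation by some of these comparisons and then try every completion, as we do in Theorem~\ref{thm:graded}. The difficulty is to find one completion that is compatible with every solution. For this we adapt the private circuits of Ishai, Sahai and Wagner \cite{ISW03}: a computation is masked so that any few of its intermediate values reveal nothing about its input. Our algebraic version also works for complex inputs, and this is what defeats the cancellation laws.

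\section{Rankings of Instruments in $\lae$}\label{sec:logic}

\subsection{Models and Success Ratios}

We recall what is needed from \cite{BLP23}. Action types are Boolean terms over finitely many atomic types. We fix an agent and a propositional variable $p$, her purpose. The formula $t(\Delta)$ says that she has just performed $\Delta$, and $t$ commutes with the Boolean operations. The constant $\ex$ marks the moments that she expected.

In a $\lae$-model every moment has at most one immediate predecessor and a finite past. The operator $\Box$ ranges over immediate successors, and $\blacklozenge\varphi$ says that the predecessor exists and satisfies $\varphi$. There are three further frame conditions. At most one successor of a moment is designated as actual. Agents act independently, which is vacuous in the one-agent models that we construct. Last, a moment with an expected successor also has an unexpected one. We call a model \emph{$k$-branching} if no moment has more than $k$ immediate successors.

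A moment is an \emph{achievement}, respectively a \emph{failure}, of $\Delta$ if it satisfies
\begin{gather}
t(\Delta)\wedge\blacklozenge\Box(t(\Delta)\to p),\tag{$\mathsf{d1}$}\\
t(\Delta)\wedge\neg p\wedge\blacklozenge\Box((t(\Delta)\wedge\ex)\to p).\tag{$\mathsf{d2}$}
\end{gather}
Given a moment $w$, let $\Ach(\Delta)$ and $\Fail(\Delta)$ count the achievements and failures among $w$ and its past. Their sum $\Wit(\Delta)$ is the number of \emph{witnesses} of $\Delta$. The action is an \emph{instrument} at $w$ if $\Ach(\Delta)>0$ and $w$ satisfies $\Box((t(\Delta)\wedge\ex)\to p)$. Its \emph{success ratio} is then
\begin{equation}
\Suc(\Delta):=\Ach(\Delta)/\Wit(\Delta).\tag{$\mathsf{d3}$}
\end{equation}
These are the notions $\mathsf{d19}$--$\mathsf{d22}$ of \cite{BLP23}.

A \emph{menu} is a finite set $\Omega$ of consistent, pairwise incompatible and jointly exhaustive action types, called \emph{options}. Given enough atomic types, there are menus of every positive size. Each moment has exactly one \emph{label}, the option just performed. From now on an \emph{action} is a non-empty subset of $\Omega$, read as the union of its members.

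\begin{definition}[Ranking, Realisation]
A \emph{ranking} on $\Omega$ is a complete and transitive relation $\succeq$ on actions, with strict part $\succ$ and tie relation $\sim$. A \emph{$k$-realisation} of $\succeq$ is a moment of a $k$-branching $\lae$-model at which every action is an instrument and
\[
\Delta\succeq\Gamma\quad\text{iff}\quad\Suc(\Delta)\geq\Suc(\Gamma).
\]
\end{definition}

\subsection{Records of Experience}

For $\omega\in\Omega$ and $B\subseteq\Omega\setminus\{\omega\}$, define a function on the subsets of $\Omega$ by
\[
\chi_{\omega,B}(\Delta):=\begin{cases}1&\text{if }\omega\in\Delta\text{ and }\Delta\cap B=\emptyset,\\0&\text{otherwise.}\end{cases}
\]
A \emph{$k$-record} is a finite, possibly empty, sum of such functions with $|B|\leq k-1$. Repetitions are allowed.

\begin{lemma}\label{lem:records}
(i) At any moment of a $k$-branching model, $\Ach$ and $\Fail$ are $k$-records, with at most one summand for each past transition.
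(ii) For any $k$-records $a$ and $f$, there is a moment of a $k$-branching model at which $\Ach=a$, $\Fail=f$, and every $\Delta$ with $a(\Delta)>0$ is an instrument.
\end{lemma}

\begin{proof}
(i) A moment without a predecessor contributes nothing. Let $v$ have label $\omega$ and predecessor $u$, and let $B$ be the set of labels of the successors of $u$ at which $p$ is false. Then $v$ is an achievement of $\Delta$ iff $\omega\in\Delta$ and $\Delta\cap B=\emptyset$. If $\omega\in B$, this never happens. Otherwise $v$ is not one of those successors, so $|B|\leq k-1$ and $v$ contributes $\chi_{\omega,B}$. For failures, $v$ contributes nothing if $p$ holds at $v$. Otherwise we argue in the same way with the \emph{expected} successors at which $p$ is false.

(ii) Take a chain $u_0,\dots,u_n$ of unexpected moments, with one transition for each summand of $a$ and of $f$, and designate these transitions as actual. The label of $u_0$ is arbitrary. If the $i$th summand is $\chi_{\omega,B}$, label $u_i$ with $\omega$. For each $b\in B$ give $u_{i-1}$ one further successor, with label $b$, at which $p$ is false. For a summand of $a$, make $p$ true at $u_i$ and the further successors unexpected. For a summand of $f$, make $p$ false at $u_i$ and the further successors expected.

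This is a $k$-branching $\lae$-model, since each $u_i$ is unexpected. By the analysis in (i), $u_i$ contributes its summand to the intended count and nothing to the other. The moment $u_n$ has no expected successor, so the second condition on instruments holds there.
\end{proof}

As an illustration, let the options be a knife $\kappa$ and scissors $\sigma$. Suppose that the agent has succeeded once with each. Suppose that she has also failed once with each, on occasions when she expected only the other tool to fail. This gives the $2$-records $\Ach=\chi_{\kappa,\emptyset}+\chi_{\sigma,\emptyset}$ and $\Fail=\chi_{\kappa,\{\sigma\}}+\chi_{\sigma,\{\kappa\}}$. Each tool has ratio $\frac12$, but their union has ratio $1$. This ranking has no $1$-realisation, because $1$-records are additive.

\subsection{Representations and Cancellation Laws}

\begin{definition}[Representation]
Let $K$ be a subfield of $\R$. For $P:\Omega\to K_{>0}$ and $U:\Omega\to K$, put $P(\Delta):=\sum_{\omega\in\Delta}P(\omega)$ and $S(\Delta):=\sum_{\omega\in\Delta}P(\omega)U(\omega)$. The pair $(P,U)$ is a \emph{$K$-representation} of $\succeq$ if
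\[
\Delta\succeq\Gamma\quad\text{iff}\quad S(\Delta)/P(\Delta)\geq S(\Gamma)/P(\Gamma).
\]
The space of $\R$-representations is $\mathit{Rep}(\succeq)\subseteq\R^\Omega\times\R^\Omega$.
\end{definition}

The quotient $S(\Delta)/P(\Delta)$ is Jeffrey's desirability. Dividing $P$ by $P(\Omega)$ turns it into a probability and changes no desirability. Under a representation, $\Delta\succeq\Gamma$ holds iff the \emph{bracket}
\[
[\Delta,\Gamma]:=S(\Delta)P(\Gamma)-S(\Gamma)P(\Delta)
\]
is non-negative. In the next definition, brackets are polynomials in indeterminates $P_\omega,S_\omega$, with $P(\Delta)=\sum_{\omega\in\Delta}P_\omega$ and $S(\Delta)=\sum_{\omega\in\Delta}S_\omega$.

\begin{definition}[Cancellation Laws]\label{def:cancel}
Let $\succeq$ be a complete relation on actions. A \emph{weak product} is a finite product of indeterminates $P_\omega$ and of brackets $[\Delta,\Gamma]$ with $\Delta\succeq\Gamma$. It is \emph{strict} if $\Delta\succ\Gamma$ for each of its brackets. The relation \emph{obeys the cancellation laws} if no finite sum of weak products, at least one of them strict, is the zero polynomial.
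\end{definition}

Every representable ranking obeys these laws, since a representation gives such a sum a positive value. Sums of single brackets yield the bilinear laws: if every ordered pair of options lies in as many of the sets $\Delta_i\times\Gamma_i$ as of the sets $\Gamma_i\times\Delta_i$, and $\Delta_i\succeq\Gamma_i$ for all $i$, then $\Delta_i\sim\Gamma_i$ for all $i$.

\begin{lemma}\label{lem:trans}
A complete relation that obeys the cancellation laws is transitive.
\end{lemma}

\begin{proof}
The identity $P(\Theta)[\Delta,\Gamma]+P(\Delta)[\Gamma,\Theta]+P(\Gamma)[\Theta,\Delta]=0$ excludes $\Delta\succeq\Gamma\succeq\Theta\succ\Delta$.
\end{proof}

\section{Universality of Finite Rankings}\label{sec:univ}

Fix a polynomial $q\in\Z[y_1,\dots,y_m]$ of degree $d\geq1$. We first turn the equation $q=0$ into a system of additions and multiplications, of which no four quantities can tell one zero of $q$ from another. We then build a menu on which every comparison is decided by expressions in at most four of these quantities.

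\subsection{Wires and Equations}

Let $L:=8d+1$. Take variables $x_{il}$, for $1\leq i\leq m$ and $0\leq l\leq L$, called \emph{shares}. Let $Q$ result from $q$ by substituting $x_{i1}+\dots+x_{iL}-x_{i0}$ for each $y_i$. Write
\[
Q=\varepsilon_1M_1+\dots+\varepsilon_NM_N,
\]
where $\varepsilon_j=\pm1$ and each $M_j$ is a monomial of degree at most $d$ with coefficient $1$. Repetitions and the constant monomial $\one$ are allowed.

For $1\leq j<h\leq N$ take a variable $\rho_{jh}$, called a \emph{mask}. The $j$th \emph{segment} is the list of signed terms
\[
\varepsilon_jM_j,\qquad -\rho_{hj}\ \ (h<j),\qquad +\rho_{jh}\ \ (h>j).
\]
Concatenate the $N$ segments into a list $T_1,\dots,T_E$. Each mask occurs once with each sign, so the list sums to $Q$. With one more variable $r$, define the \emph{running sums} $R_e:=r+T_1+\dots+T_e$ for $0\leq e\leq E$.

\begin{definition}[Wires, Equations]\label{def:wires}
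There is one \emph{wire} for each monomial of degree at most $d$ in the shares, one for each mask, and one for each running sum. The \emph{equations} are:
\begin{itemize}
\item[--] $M\cdot x=M'$, where $M$ is a monomial of degree less than $d$, $x$ is a share, and $M'$ is the monomial $Mx$;
\item[--] $R_{e-1}+u=R_e$ if $T_e=+u$, and $R_e+u=R_{e-1}$ if $T_e=-u$;
\item[--] the closing equation $R_0\cdot\one=R_E$.
\end{itemize}
A \emph{solution} is an assignment $\val$ of elements of a commutative ring to the wires that satisfies the equations and has $\val(\one)=1$.
\end{definition}

Let $X$ consist of the shares $x_{il}$ with $l\geq1$, the masks, and $r$. Order $X$ linearly, with the shares below the masks and $r$ on top. Order monomials lexicographically, comparing the exponents of the largest variable first. The \emph{leading term} of a polynomial is its largest monomial together with its coefficient, and the zero polynomial has leading term $0$. For a wire $u$ and $y\in\CC^m$, let $u^y\in\CC[X]$ be the result of substituting
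\[
x_{i0}:=x_{i1}+\dots+x_{iL}-y_i\qquad(1\leq i\leq m).
\]
We use the same notation for sums of wires. In particular, $Q^y$ is the constant $q(y)$.

\begin{lemma}\label{lem:wires}
(i) For every solution $\val$, the elements $\sum_{l=1}^L\val(x_{il})-\val(x_{i0})$, for $1\leq i\leq m$, form a zero of $q$.
(ii) For every complex zero $y$ of $q$, the assignment $u\mapsto u^y$ is a solution, and each $u^y$ has leading coefficient $1$.
\end{lemma}

\begin{proof}
(i) The first group of equations gives each monomial wire the value of that monomial at the values of the shares. By the second group, $\val(R_E)-\val(R_0)$ is the value of $Q$. The closing equation makes this value $0$.

(ii) All equations but the last are polynomial identities, and $R_E^y-R_0^y=q(y)=0$. Each $x_{il}^y$, including $x_{i0}^y$, has leading coefficient $1$, and so do their products. Masks are unchanged, and each $R_e^y$ has leading term $r$.
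\end{proof}

\begin{lemma}[Masking Lemma]\label{lem:mask}
Let $u_1,\dots,u_4$ be wires and let $g$ be an integer polynomial in four variables. The leading term of $g(u_1^y,\dots,u_4^y)$ is the same for all complex zeros $y$ of $q$, and its coefficient is real.
\end{lemma}

\begin{proof}
Let $y$ and $y'$ be zeros of $q$. We construct a $\CC$-algebra homomorphism $\theta:\CC[X]\to\CC[X]$ that preserves leading terms and sends each $u_s^y$ to $u_s^{y'}$.

Call a segment \emph{exposed} if it contains a mask that is among $u_1,\dots,u_4$, or a term $T_e$ such that $R_e$ is among them. Call a share \emph{exposed} if it occurs in a monomial among $u_1,\dots,u_4$, or in the monomial $M_j$ of an exposed segment. Each wire exposes at most $2d$ shares. Since $L>8d$, we can choose for each $i$ an unexposed share $x_{i,l(i)}$ with $l(i)\geq1$.

Put $\theta(x_{i,l(i)}):=x_{i,l(i)}+y_i-y_i'$, and let $\theta$ fix the other shares in $X$. Then $\theta(x_{i0}^y)=x_{i0}^{y'}$. Consequently $\theta(M^y)=M^{y'}$ for every monomial $M$ that contains none of the chosen shares. Define polynomials in the shares by
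\[
c_j:=\varepsilon_j\bigl(M_j^{y'}-\theta(M_j^y)\bigr),
\]
and let $J$ be the set of indices of unexposed segments. We have $c_j=0$ for $j\notin J$, and therefore
\[
\sum_{j\in J}c_j=Q^{y'}-\theta(Q^y)=q(y')-q(y)=0.
\]
For $j<h$ both in $J$, put
\[
\theta(\rho_{jh}):=\rho_{jh}+(c_j-c_h)/|J|.
\]
Let $\theta$ fix the other masks and $r$.

In an exposed segment, $\theta(T_e^y)=T_e^{y'}$ holds term by term. For $j\in J$, the total $\Sigma_j$ of segment $j$ satisfies
\[
\theta(\Sigma_j^y)=\Sigma_j^{y'}-c_j+\sum_{h\in J}\frac{c_j-c_h}{|J|}=\Sigma_j^{y'}.
\]
Now consider $u_s$. If it is a monomial, it contains no chosen share. If it is a mask, it is fixed by $\theta$. If it is a running sum, it is either $r$, or the sum of $r$, some segment totals, and an initial part of an exposed segment. In each case $\theta(u_s^y)=u_s^{y'}$.

The map $\theta$ sends each variable to itself plus a polynomial in smaller variables. Hence the image of any monomial has that monomial as its leading term, and so $\theta$ preserves all leading terms. This proves the first claim. For the second, take $y'$ to be the complex conjugate of $y$. The two leading coefficients are then both equal and conjugate.
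\end{proof}

\subsection{The Ranking of a Polynomial}

The menu $\Omega_q$ is a disjoint union of \emph{blocks}, one for each wire and one for each equation. Each option is either a \emph{success option} or a \emph{failure option}, and has a wire as its \emph{size}. The following table lists the options, with their sizes in parentheses. We write $\Lambda_u:=\{s_u,f_u\}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Block & Success & Failure & Required ties\\\hline
wire $u$ & $s_u\,(u)$ & $f_u\,(\one)$ & none\\
$u+v=w$ & $s\,(u)$, $s'\,(v)$ & $f\,(\one)$ & $\{s,f\}\sim\Lambda_u$, \ $\{s',f\}\sim\Lambda_v$,\\
&&& $\{s,s',f\}\sim\Lambda_w$\\
$u\cdot v=w$ & $s\,(u)$, $s'\,(w)$ & $f\,(\one)$, $f'\,(u)$ & $\{s,f\}\sim\Lambda_u$, \ $\{s',f'\}\sim\Lambda_v$,\\
&&& $\{s,f'\}\sim\Lambda_{\one}$, \ $\{s',f\}\sim\Lambda_w$
\end{tabular}
\end{center}

\begin{definition}[Compliance]
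A ranking on $\Omega_q$ is \emph{compliant} if the success options are tied with each other, the failure options are tied with each other, the former are strictly better than the latter, and all required ties hold.
\end{definition}

Given $P$ and an action $\Delta$ containing a failure option, its \emph{odds} $o(\Delta)$ are the $P$-weight of its success options divided by the $P$-weight of its failure options.

\begin{lemma}\label{lem:sound}
If $(P,U)$ is a $K$-representation of a compliant ranking, then $\val(u):=o(\Lambda_u)/o(\Lambda_{\one})$ is a solution in $K$.
\end{lemma}

\begin{proof}
The function $U$ takes one value on success options and a smaller value on failure options. Desirability is thus a strictly increasing function of the odds, and the required ties are equalities of odds. In an addition block, $o(\{s,f\})+o(\{s',f\})=o(\{s,s',f\})$, which gives $\val(u)+\val(v)=\val(w)$. In a multiplication block,
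\[
o(\{s,f\})\,o(\{s',f'\})=o(\{s,f'\})\,o(\{s',f\}),
\]
which gives $\val(u)\val(v)=\val(w)$.
\end{proof}

Take a new variable $W_b$ for each block $b$, and extend the lexicographic order by placing these variables above $X$. For a complex zero $y$ of $q$, the \emph{weight} of an option of size $u$ in block $b$ is the polynomial $W_bu^y$. Let $a^y(\Delta)$ and $f^y(\Delta)$ be the total weights of the success options and of the failure options in $\Delta$, and put
\[
D^y(\Delta,\Gamma):=a^y(\Delta)f^y(\Gamma)-a^y(\Gamma)f^y(\Delta).
\]

\begin{lemma}\label{lem:lead}
The leading term of $D^y(\Delta,\Gamma)$ is the same for all complex zeros $y$ of $q$. Its coefficient $\lambda(\Delta,\Gamma)$ is real.
\end{lemma}

\begin{proof}
The polynomial $D^y(\Delta,\Gamma)$ is a quadratic form in the variables $W_b$. The coefficient of $W_bW_c$ is a fixed integer polynomial in the sizes occurring in blocks $b$ and $c$. Each block uses at most two sizes other than $\one$. By Lemma~\ref{lem:mask}, the leading term of this coefficient is real and independent of $y$. In particular, whether the coefficient vanishes is independent of $y$. The leading term of $D^y(\Delta,\Gamma)$ is the largest $W_bW_c$ with a non-zero coefficient, times the leading term of that coefficient, or $0$ if there is none.
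\end{proof}

As $q$ is nonconstant, it has a complex zero. We may therefore define
\begin{equation}
\Delta\succeq_q\Gamma\quad\text{iff}\quad\lambda(\Delta,\Gamma)\geq0.\tag{$\mathsf{d4}$}
\end{equation}

\begin{lemma}\label{lem:ranking}
The relation $\succeq_q$ is a compliant ranking that obeys the cancellation laws. It can be computed from $q$.
\end{lemma}

\begin{proof}
Fix a complex zero $y$. Since $D^y(\Gamma,\Delta)=-D^y(\Delta,\Gamma)$, the relation is complete, and $\Delta\sim_q\Gamma$ iff $D^y(\Delta,\Gamma)=0$.

Substitute the weight of $\omega$ for $P_\omega$. For $S_\omega$, substitute that weight if $\omega$ is a success option, and $0$ otherwise. The bracket $[\Delta,\Gamma]$ becomes $D^y(\Delta,\Gamma)$. A strict product becomes a polynomial with a positive real leading coefficient, by Lemmas~\ref{lem:wires}(ii) and~\ref{lem:lead}. Any other weak product becomes $0$. A non-empty sum of polynomials with positive leading coefficients is not zero. Thus the cancellation laws hold, and Lemma~\ref{lem:trans} gives transitivity.

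The polynomial $D^y$ vanishes on two options of the same kind. On a success option and a failure option it is the product of their weights, which has leading coefficient $1$. For each required tie, $D^y$ is either identically zero or a multiple of $u^y+v^y-w^y$, respectively $u^yv^y-w^y$. These vanish by Lemma~\ref{lem:wires}(ii). So the ranking is compliant.

Last, we can find a zero with algebraic coordinates by fixing all variables but one at suitable integers. Arithmetic and sign tests on algebraic numbers are effective, so $\succeq_q$ can be computed.
\end{proof}

\begin{theorem}[Universality]\label{thm:univ}
From any nonconstant $q\in\Z[y_1,\dots,y_m]$ one can compute a ranking $\succeq_q$ on a finite menu such that:
\begin{itemize}
\item[(i)] for every subfield $K$ of $\R$, the ranking has a $K$-representation iff $q$ has a zero in $K^m$;
\item[(ii)] there is a continuous map $\pi$ from $\mathit{Rep}(\succeq_q)$ onto the set of real zeros of $q$, with a continuous right inverse on every compact set of real zeros;
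\item[(iii)] the ranking obeys the cancellation laws, whether or not $q$ has a real zero.
\end{itemize}
\end{theorem}

\begin{proof}
Computability and (iii) are in Lemma~\ref{lem:ranking}. Given a representation, take the solution $\val$ of Lemma~\ref{lem:sound} and put
\[
\pi(P,U)_i:=\sum_{l=1}^L\val(x_{il})-\val(x_{i0}).
\]
The map $\pi$ is continuous. By Lemma~\ref{lem:wires}(i), it sends $K$-representations to zeros in $K^m$.

Conversely, let $C$ be a non-empty compact set of real zeros. Consider the polynomials $u^y$ and $D^y(\Delta,\Gamma)$ for $y\in C$. Their coefficients are polynomials in $y$, hence bounded on $C$. Their leading terms do not depend on $y\in C$, and all their exponents are less than some integer $H\geq2$. List the variables, including the $W_b$, in increasing order as $z_1,z_2,\dots$, and substitute $z_i:=n^{H^i}$. This turns the lexicographic order of the monomials concerned into the order of powers of $n$. Hence one sufficiently large integer $n$ gives each of these polynomials the sign of its leading coefficient, for all $y\in C$ at once.

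Let $P_y(\omega)>0$ be the resulting value of the weight of $\omega$. Let $U$ be $1$ on success options and $0$ on failure options. The bracket $[\Delta,\Gamma]$ then has the sign of $\lambda(\Delta,\Gamma)$, so $(P_y,U)$ represents $\succeq_q$. It depends continuously on $y$. Its solution $\val$ assigns to $u$ the value of $u^y$, and therefore $\pi(P_y,U)=y$. For $C=\{y\}$ with $y\in K^m$, it is a $K$-representation. This proves (i) and (ii).
\end{proof}

\begin{corollary}\label{cor:jeffrey}
(i) Some finite ranking obeys the cancellation laws and has no $\R$-representation.
(ii) Some finite ranking has an $\R$-representation but no $\Q$-representation.
(iii) Every non-empty compact real zero set of a nonconstant integer polynomial is homeomorphic to a retract of $\mathit{Rep}(\succeq)$ for some finite ranking $\succeq$.
\end{corollary}

\begin{proof}
Take $q=y_1^2+1$ for (i) and $q=y_1^2-2$ for (ii). For (iii), apply Theorem~\ref{thm:univ}(ii) to the whole zero set.
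\end{proof}

The first item shows that raising the degree of the bilinear laws does not solve the finite representation problem. The second separates chance from experience: a ranking may agree with the true chances of success although no finite table of plain frequencies reproduces it. By the third, the representations of a single finite ranking can have arbitrarily many connected components.

\section{Realisable Rankings of Instruments}\label{sec:real}

We now return to the success ratios of $\lae$. Section~\ref{sub:free} treats unrestricted branching and Section~\ref{sub:bounded} treats bounded branching. Section~\ref{sub:graded} adds thresholds and draws the consequences for criteria I--III.

\subsection{Unrestricted Indeterminism}\label{sub:free}

\begin{theorem}\label{thm:free}
Every ranking on a menu $\Omega$ has an $|\Omega|$-realisation.
\end{theorem}

\begin{proof}
For each action $\Gamma$ choose $\omega\in\Gamma$ and put $\chi_\Gamma:=\chi_{\omega,\Omega\setminus\Gamma}$. Then $\chi_\Gamma(\Gamma)=1$, and $\chi_\Gamma(\Delta)=0$ unless $\Delta\subseteq\Gamma$. By triangularity, the $\chi_\Gamma$ form a $\Z$-basis of the integer-valued functions on actions. Their sum $s$ is positive on every action.

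Choose an integer-valued $h$ such that $\Delta\succeq\Gamma$ iff $h(\Delta)\geq h(\Gamma)$. Write the pointwise product $hs$ as $\sum_\Gamma c_\Gamma\chi_\Gamma$, and take an integer $n>\max_\Gamma|c_\Gamma|$. Then
\[
a:=\sum_\Gamma(n+c_\Gamma)\chi_\Gamma=(n+h)s,\qquad f:=\sum_\Gamma(n-c_\Gamma)\chi_\Gamma=(n-h)s
\]
are $|\Omega|$-records, and $a$ is positive on every action. By Lemma~\ref{lem:records}(ii) they occur at a moment where every action is an instrument. At that moment $\Suc=(n+h)/2n$.
\end{proof}

\subsection{Bounded Indeterminism}\label{sub:bounded}

For $k\geq2$, records need not be additive, so Theorem~\ref{thm:univ} does not apply directly. We show that a ranking can itself force additivity, by means of $2(k-1)$ extra options.

\begin{definition}[Extension]\label{def:ext}
Let $\succeq$ be a ranking on $\Omega$ in which not all actions are tied. Let $Z_0$ and $Z_1$ be disjoint sets of $k-1$ new options each. The ranking $\succeq^k$ on $\Omega\cup Z_0\cup Z_1$ consists of the following layers, from best to worst:
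\begin{enumerate}
\item the best actions of $\succeq$ and the actions that meet $Z_1$ but not $Z_0$, all tied;
\item the actions $\Delta$ that meet both sets, ordered by $|\Delta\cap Z_1|/|\Delta\cap Z_0|$, larger being better;
\item the actions within $\Omega$ that are neither best nor worst, ordered by $\succeq$;
\item the worst actions of $\succeq$ and the actions that meet $Z_0$ but not $Z_1$, all tied.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ext}
Let $\succeq$ be as in Definition~\ref{def:ext}.
\begin{itemize}
\item[(i)] In any $k$-realisation of $\succeq^k$, the functions $P(\omega):=\Wit(\{\omega\})$ and $U(\omega):=\Suc(\{\omega\})$ on $\Omega$ form a $\Q$-representation of $\succeq$.
\item[(ii)] Suppose that $(P,U)$ represents $\succeq$, that $U$ has minimum $0$ and maximum $1$, and that $P$ and $PU$ are integer-valued. Then $\succeq^k$ has a $k$-realisation in which each $\omega\in\Omega$ has $P(\omega)(2-U(\omega))$ witnesses.
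\end{itemize}
\end{lemma}

\begin{proof}
(i) Identify each set of options with its indicator vector $\xi$. Every real function of these vectors is given by a unique multilinear polynomial. The polynomial of $\chi_{\omega,B}$ is $\xi_\omega\prod_{b\in B}(1-\xi_b)$. By Lemma~\ref{lem:records}(i), $\Ach$ and $\Wit$ therefore have degree at most $k$ and no constant term.

Let $\beta_1>\beta_0$ be the success ratios of the first and the last layer, and put $g_i:=\Ach-\beta_i\Wit$ for $i=0,1$. A subset of $\Omega\cup Z_i$ that meets $Z_i$ has ratio $\beta_i$, so $g_i$ vanishes on it. Hence, for all $\Delta\subseteq\Omega\cup Z_i$,
\[
g_i(\Delta)=g_i(\Delta\cap\Omega)\prod_{z\in Z_i}(1-\xi_z).
\]
Both sides are multilinear, so they are equal as polynomials. The left side has degree at most $k$, and the product over $Z_i$ has degree $k-1$. The restriction of $g_i$ to subsets of $\Omega$ thus has degree at most $1$. Having no constant term, it is additive. Since $\beta_0\neq\beta_1$, both $\Ach$ and $\Wit$ are linear combinations of $g_0$ and $g_1$, and so they are additive on subsets of $\Omega$ as well. There they equal $S$ and $P$, and $\succeq^k$ agrees with $\succeq$.

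(ii) For a positive integer $n$, define the $k$-records
\begin{align*}
a&:=\sum_{\omega\in\Omega}P(\omega)U(\omega)\,\chi_{\omega,Z_0}+n\sum_{z\in Z_1}\chi_{z,\emptyset},\\
f&:=\sum_{\omega\in\Omega}P(\omega)(1-U(\omega))\,\chi_{\omega,Z_1}+\sum_{z\in Z_0}\chi_{z,\emptyset}.
\end{align*}
Their sum is positive on every action. The quotient $a/f$ is $\infty$ on layer 1 and $0$ on layer 4. On layer 3 it is positive, finite, independent of $n$, and ordered as $\succeq$ is. On layer 2 it equals $n|\Delta\cap Z_1|/|\Delta\cap Z_0|$. For large $n$ it therefore induces $\succeq^k$.

Apply Lemma~\ref{lem:records}(ii) to obtain $\Ach=a+f$ and $\Fail=f$. Every action is then an instrument, and $\Suc=(a+f)/(a+2f)$ is a strictly increasing function of $a/f\in[0,\infty]$. Finally, $\Wit=a+2f$ has the stated values.
\end{proof}

\begin{theorem}\label{thm:bounded}
For every fixed $k\geq1$, the problem whether a given ranking on a given menu has a $k$-realisation is many-one equivalent to $\HQ$.
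\end{theorem}

\begin{proof}
Let $q$ be an integer polynomial, which we may assume to be nonconstant. By Theorem~\ref{thm:univ}, $q$ has a rational zero iff $\succeq_q$ has a $\Q$-representation. Such a representation can be brought into the form of Lemma~\ref{lem:ext}(ii) by rescaling $U$ affinely and multiplying $P$ by a positive integer. By the two parts of that lemma, $q$ has a rational zero iff $\succeq_q^k$ has a $k$-realisation.

Conversely, let a ranking be given. Write $a$ and $f$ as linear combinations of the $\chi_{\omega,B}$ with $|B|\leq k-1$, with unknown non-negative coefficients. Require that $a(\Delta)>0$ for every action $\Delta$, and that each $a(\Delta)f(\Gamma)-a(\Gamma)f(\Delta)$ has the sign prescribed by the ranking. By Lemma~\ref{lem:records}, the ranking has a $k$-realisation iff this system has an integer solution. By homogeneity, a rational solution suffices. Over $\Q$, a number is non-negative iff it is a sum of four squares, and non-zero iff it has an inverse. So the system becomes a system of equations, and summing their squares gives one polynomial.
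\end{proof}

\subsection{Thresholds and the Limits of Axiomatisation}\label{sub:graded}

To avoid judging on too little evidence, van Berkel, Lyon and Pascucci also consider the set of instruments with at least $n$ witnesses ($\mathsf{d24}$ in \cite{BLP23}). Two small thresholds fix a unit of counting, and so lead from rational to integer solutions.

\begin{definition}[Graded Ranking]
A \emph{graded ranking} is a ranking together with two sets $I_2,I_3$ of actions. A \emph{$k$-realisation} of it is a $k$-realisation of the ranking at which $I_n=\{\Delta\mid\Wit(\Delta)\geq n\}$ for $n=2,3$.
\end{definition}

\begin{theorem}[Undecidability]\label{thm:graded}
For every fixed $k\geq1$, it is undecidable whether a given graded ranking on a given menu has a $k$-realisation.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat70}, no algorithm decides whether a nonconstant integer polynomial $q$ has an integer zero. Let $\mathcal F_q$ be the set of graded rankings $(\succeq^k,I_2,I_3)$ such that $\succeq$ is a compliant ranking on $\Omega_q$, $\{s_{\one}\}\notin I_2$, and $\{f_u\}\notin I_3$ for every wire $u$. This set is finite and computable from $q$. It suffices to show that one of its members has a $k$-realisation iff $q$ has an integer zero.

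Let $y$ be an integer zero. The substitution in the proof of Theorem~\ref{thm:univ} turns the polynomials $u^y$ into a solution in positive integers. Let $P(\omega)$ be the value of the size of $\omega$, without the factor $W_b$. Let $U$ be $1$ on success options and $0$ on failure options. The ranking $\succeq$ represented by $(P,U)$ is compliant, because the equations hold. By Lemma~\ref{lem:ext}(ii), $\succeq^k$ has a $k$-realisation in which $s_{\one}$ has one witness and each $f_u$ has two. It realises a member of $\mathcal F_q$.

Conversely, take a $k$-realisation of a member of $\mathcal F_q$, and let $(P,U)$ be as in Lemma~\ref{lem:ext}(i). The option $s_{\one}$ is an instrument outside $I_2$, so $P(s_{\one})=1$. Each $f_u$ is an instrument and is strictly worse than $s_{\one}$, so it has both an achievement and a failure. As it lies outside $I_3$, we get $P(f_u)=2$. The solution of Lemma~\ref{lem:sound} is therefore $\val(u)=P(s_u)$, which is an integer. By Lemma~\ref{lem:wires}(i), $q$ has an integer zero.
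\end{proof}

A \emph{law} is a property of finite structures, given by an algorithm that decides it. Every first-order or higher-order sentence about a finite ranking is a law in this sense. A class is \emph{effectively axiomatisable} if it consists of the structures satisfying all laws in some recursively enumerable list.

\begin{corollary}\label{cor:laws}
Fix $k\geq1$.
\begin{itemize}
\item[(i)] The class of graded rankings with a $k$-realisation is not effectively axiomatisable.
\item[(ii)] No computable function of the size of the menu bounds the length of the past needed to $k$-realise its members.
\end{itemize}
For plain rankings, each of these two statements is equivalent to the undecidability of $\HQ$.
\end{corollary}

\begin{proof}
Each of the two classes is recursively enumerable, by searching through pairs of $k$-records. An effective axiomatisation would make the complement recursively enumerable, and hence the class decidable. A computable bound would make the search finite, by Lemma~\ref{lem:records}, with the same effect. Theorems~\ref{thm:graded} and~\ref{thm:bounded} now give the negative statements. If $\HQ$ is decidable, then having a $k$-realisation is itself a law of plain rankings. A bound is then computed by finding a realisation of each lawful ranking of the given size.
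\end{proof}

\section{Closing Remarks}\label{sec:closing}

The results answer q1 and q2 in two ways. With unrestricted indeterminism, comparative instrumentality has no laws beyond those of a weak order, so the colleague of Section~\ref{sec:intro} could be right whatever weak order she reports. With any fixed bound on indeterminism, checking her report is as hard as solving Diophantine equations over the rationals. In particular, every ranking has a least degree of branching at which it can be realised, and this degree is at most the number of options. Granted the result announced in \cite{OAI26}, no algorithm computes it.

Ties are essential to the undecidability. If no two distinct actions are tied, the system in the proof of Theorem~\ref{thm:bounded} consists of strict inequalities in non-negative unknowns. Any real solution can then be moved to a rational one, so Tarski's decision method for the reals \cite{Tar51} applies. That method also decides $\R$-representability, with or without ties. Corollary~\ref{cor:jeffrey}(i) thus excludes a characterisation of that class by cancellation laws, but not every effective characterisation.

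We leave two questions open. The first is whether the cancellation laws suffice for rankings without ties. The second is whether the retraction in Corollary~\ref{cor:jeffrey}(iii) can be improved to a homotopy equivalence.

\end{document}
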